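# How Much Does Fading Hide in Over-the-Air xMK-CKKS? Limits of Blind Key Separation under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air xMK-CKKS protocol of Ayli et al., $N$ devices resend their partial public keys, each with $n$ coefficients modulo $q$, through fresh fading in each of $K$ rounds. The unknown fading is credited with a layer of protection of its own, on the ground that the server cannot separate the superposed keys. We determine the strength of this layer, modeling the keys as uniform and the gains and noise as Gaussian with fixed parameters. Let $3\le N\le n^{1/13}$, $N\le K\le n^{O(1)}$ and $\log q=n^{\Theta(1)}$. We give a polynomial-time server that estimates the keys, up to order and reflection, with relative error $O(N/n)$. Under the learning with errors (LWE) assumption, no polynomial-time server attains error $o(N/n)$ from these superpositions, and none can compute the aggregated public key. The barrier is computational: if $N\log q=o(n)$ and $K$ exceeds a constant times $N^3\ln n$, exhaustive search recovers every key exactly. The same reduction gives a statistical–computational gap for blind multi-antenna decoding of large constellations.

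## I. Introduction

Over-the-air (OTA) computation lets the devices of a federated learning system transmit at once, so that the channel adds their signals. Multi-key homomorphic encryption, such as xMK-CKKS [2], lets a server add updates that are protected by separate keys. Ayli, Harris, Fahs and Assaad [1] propose to combine the two without channel estimation. Their distinctive step is to retransmit the partial public keys $b_1,\dots,b_N$ in every round.

The server therefore collects $K$ noisy linear combinations of the same $N$ integer vectors. Section IV-F of [1] argues that it cannot extract the individual keys, because the unknown gains make the system under-determined. The channel is then counted as a second layer of protection beside the cryptographic one.

A count of unknowns cannot settle this matter. There are $Kn$ scalar observations and only $N(K+n)$ unknowns, and the keys are integer points of a known box. On the other hand, rounding a coefficient correctly calls for about $\log_2q$ bits of channel knowledge, which is more than 100 bits in [1]. We therefore ask how many bits of the keys the superpositions reveal, and to which servers.

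Our results concern uniform keys, i.i.d. Gaussian gains and Gaussian noise. The first four hold for fixed channel parameters, $3\le N\le n^{1/13}$, polynomial $K\ge N$ and $\log q=n^{\Theta(1)}$.

- **No information-theoretic protection.** If $N\log q=o(n)$, then $O(N^3\ln n)$ rounds determine all keys. A finite version covers the CIFAR-10 parameters of [1].
- **An efficient attack.** A polynomial-time server attains relative root-mean-square error $O(N/n)$, up to order and reflection. This amounts to $\log_2(n/N)-O(1)$ leading bits per coefficient.
- **A matching lower bound.** Under LWE with polynomial modulus, no polynomial-time server attains error $o(N/n)$. This is our main result.
- **No blind key aggregation.** Under the same assumption, the server cannot compute $\sum_ib_i \bmod q$ from the superpositions.
- **Blind decoding.** Take $2N$ receive antennas, $q=N^a$ amplitude levels with $a\ge12$, and noise level $N^{-2}$. Blocks of length $O(N\log q)$ determine the symbols, and length $O(Nq)$ allows efficient decoding. Under LWE, lengths from $N$ to $o(q/N^3)$ do not.

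Section II discusses earlier work, and Section III fixes the model. Section IV gives the two attacks, and Section V proves the lower bound. Section VI evaluates the bounds at the parameters of [1], and Section VII concludes.

## II. Related Work

Blind separation of finite-alphabet signals is a classical problem [3]. Behr and Munk [4] obtain minimax rates for a fixed alphabet and a fixed number of sources. Their identifiability condition requires particular symbol vectors to occur, which takes at least order $q^N$ uniform samples. Dean, Wootters and Goldsmith [5] decode by fitting a parallelepiped. They prove guarantees for noiseless binary symbols and leave larger constellations and noise open. Table I compares the settings.

**Table I.** Guarantees for blind finite-alphabet separation.

| | [4] | [5] | This paper |
|---|---|---|---|
| Alphabet | Fixed | Binary | Growing |
| Sources | Fixed | $N\le4$ for correctness | $N\ge3$, may grow |
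| Noise | Yes | No | Yes |
| Lower bound | Statistical | None | Computational (LWE) |

Our efficient attack starts with the standard fourth-moment method of independent component analysis [6]–[8], whose high-dimensional limits are studied in [9]. It then minimizes a peak amplitude, an idea from blind equalization [10]. Bounds on the violation probability of a sampled convex program are due to [11], [12], and we include a short proof of the version we need.

### Why Existing Hardness Results Do Not Give the Threshold

The closest reduction is that of Cheon and Stehlé [13] from LWE to approximate common divisors, a problem that resembles the case $N=K=1$. Ours is a matrix counterpart. It borrows the exchange of dimension for modulus from Brakerski et al. [14].

Continuous LWE [15], [16] hides a discrete direction in data that look Gaussian, so that even rough recovery is hard. Our sources are far from Gaussian, and rough recovery is easy. The task is to find the precision at which hardness begins, for the channel law and symbol law that are given.

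Dean and Goldsmith [17] proposed lattice hardness for multi-antenna decoding with a *known* channel, through a reduction questioned in [18]. In the regimes where we prove a gap, a known channel makes decoding easy by zero-forcing. To our knowledge, the optimal polynomial-time precision of blind separation has not been determined before.

## III. System Model

Throughout, $N\ge3$, $q\ge2$ and $[q]=\{0,\dots,q-1\}$. We write $\mathbf e_i$ for a unit vector, $s_N$ for the $N$th largest singular value, and TV for total variation distance. The norm $\|\cdot\|$ is Euclidean or spectral. Constants $C$ are absolute unless stated otherwise. As is customary, algorithms handle reals to polynomially many bits, and we suppress the resulting rounding errors.

### A. The Retransmitted Keys

In round $k$ of [1], the server receives $\tilde b_k=\sum_ih_{i,k}b_i+w_{b,k}$, where each $b_i\in[q]^n$ is sent as $n$ analog symbols. Stacking the rounds gives
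$$Y=HB+W\in\mathbb R^{K\times n}.\tag{1}$$
The matrix $B$ has rows $b_i$ and is uniform on $[q]^{N\times n}$. The entries of $H$ are i.i.d. $\mathcal N(\mu,\sigma^2)$, as in the experiments of [1], and those of $W$ are i.i.d. $\mathcal N(0,\sigma_w^2)$. The three matrices are independent, $\sigma,\sigma_w>0$, and $\Omega=\mu^2+\sigma^2$. Equation (1) also describes one fading block at a receiver with $K$ antennas.

The server sees $Y$ and knows the parameters. This is the extraction problem posed in [1]. We make no claim about what the later phases of that protocol reveal.

The error of an estimate is
$$\operatorname{err}(\hat B,B)=\min_{B'}\frac{\|\hat B-B'\|_F}{q\sqrt{Nn}},$$
where $B'$ is obtained from $B$ by permuting rows and reflecting any of them by $b\mapsto(q-1)\mathbf 1-b$. This is a pseudometric, computable by solving an assignment problem. For a vector $z$, let $|z|_q$ be the largest distance from a coordinate of $z$ to $q\mathbb Z$.

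Actual keys $b_i=-s_ia+e_i\bmod q$ are pseudorandom under decisional ring-LWE. Theorems 2 and 3 concern events that can be tested efficiently given $B$. For efficient servers they therefore hold for actual keys too, up to a ring-LWE distinguishing advantage. Theorem 1 is proved for uniform keys only.

### B. Learning with Errors

Let $\chi$ be a discrete Gaussian of standard deviation $2\sqrt d$, truncated to $[-d,d]$. The problem $\mathrm{LWE}(d,p)$ is to distinguish
$$(A,\ Z=TA+E\bmod p)$$
from a uniform pair. Here $A\in[p]^{d\times n}$ is uniform, and $T\in\mathbb Z^{N\times d}$ and $E\in\mathbb Z^{N\times n}$ have independent entries with law $\chi$.

**Assumption 1.** If the prime $p\ge d$ and the sizes $N,n$ are polynomial in $d$, then polynomial-size circuits have negligible advantage against $\mathrm{LWE}(d,p)$.

This is the usual LWE assumption [19] in its short-secret form [20]. A hybrid argument passes from one secret to $N$.

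### C. Why the Aggregated Key Matters

Over the integers, $b_i=-s_ia+e_i+qr_i$ for an integer polynomial $r_i$. Hence
$$\tilde b_k+\Big(\sum_ih_{i,k}s_i\Big)a=\sum_ih_{i,k}e_i+w_{b,k}+q\sum_ih_{i,k}r_i.$$
The last term is absent from the cancellation identity of [1]. For non-integer gains it does not in general vanish modulo $q$. A natural remedy would be for the server to extract the ordinary aggregated key $\sum_ib_i\bmod q$ from $Y$, using many rounds or antennas. Our lower bound covers this task as well.

## IV. Proposed Separation Algorithms

### A. Exhaustive Search

The row space of $Y$ approximately contains the keys. An unbounded server can list the points of $[q]^n$ that lie near its dominant part.

**Theorem 1.** Let $n\ge N$ and $t>0$. Suppose that $q\ge600K\sqrt n$ and
$$\sigma(\sqrt{K-1}-\sqrt N-t)\ \ge\ 9N\sigma_w(\sqrt N+t).\tag{2}$$
Then exhaustive search outputs exactly $\{b_1,\dots,b_N\}$, except with probability at most
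$$(n+2)e^{-t^2/2}+Ne^{-n/(37N)}+\binom nN(2q)^N(7/9)^{n-N}.\tag{3}$$

*Proof.* See Appendix A. ∎

### B. A Polynomial-Time Algorithm

The efficient server keeps only the first $N$ rounds. The resulting columns $y_1,\dots,y_n\in\mathbb R^N$ nearly fill a parallelepiped. Fourth moments locate its edges roughly, and linear programs then locate its faces precisely.

**Algorithm 1.**

1. Compute the empirical mean $\bar y$ and covariance $\Sigma_y$ of the first $m=\lfloor n/2\rfloor$ columns. Put $\tilde y_j=\Sigma_y^{-1/2}(y_j-\bar y)$.
2. Draw $\gamma\sim\mathcal N(0,I)$ and find orthonormal eigenvectors $o_1,\dots,o_N$ of
$$Q=\frac1m\sum_{j\le m}(\gamma^\top\tilde y_j)^2\tilde y_j\tilde y_j^\top-\|\gamma\|^2I-2\gamma\gamma^\top.$$
Put $\hat g_i=\Sigma_y^{1/2}o_i$.
3. For each $i$, minimize $\rho\ge0$ over $(f,c,\rho)$ subject to
$$f^\top\hat g_i=1,\qquad|f^\top y_j-c|\le\rho\quad(m<j\le n).$$
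Break ties by least Euclidean norm.
4. Output $\hat B_{ij}=\frac{q-1}2\big(1+(f^\top y_j-c)/\rho\big)$ for all $j$, using the $i$th solution.

**Theorem 2.** For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let
$$K\ge N,\qquad n\ge C_\beta N^{12},\qquad\nu:=\frac{\sigma_wN\sqrt{\ln n}}{\sigma q}\le\frac1{C_\beta N^4}.$$
With probability at least $1-\beta$, Algorithm 1 achieves
$$\operatorname{err}(\hat B,B)\le C_\beta(N/n+\nu).$$
If also $n\ge C_\beta Nq$ and $\nu q\sqrt N\le1/C_\beta$, then rounding $\hat B$ gives error zero with probability at least $1-\beta$.

*Proof.* See Appendix B. ∎

The exponent 12 comes from Steps 1 and 2 and has not been optimized.

## V. Lower Bound Analysis

We show that an efficient server cannot tell whether the devices send integers or real numbers, and that real numbers cannot be separated precisely by any server.

In the *analog model*, $B$ is replaced in (1) by a matrix $X$ with i.i.d. entries uniform on $[-\frac12,q-\frac12]$. Choose integers $p\ge2$ and $\ell\ge1$ with $p^\ell\le q$, and set
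$$d=N\ell,\qquad L=n+\frac{\sqrt{Kn\Omega}}{\sigma_w}+\frac{\sqrt{K\Omega}}\sigma,\qquad\delta=\frac{3d^2}p,\qquad\tau=\frac{Nd^2L}p.\tag{4}$$

### A. Preliminary Results

**Proposition 1 (Analog limits).** In the analog model, every estimator based on $Y$ satisfies the following.

(a) If $n\ge3N^{3/2}$ and $t\ge1$, then
$$\Pr[\operatorname{err}(\hat B,X)\le2^{-t}N/n]\le C/t+Ne^{-n/(10N)}.$$

(b) For each fixed nonempty set $\mathcal I$ of rows and each $\epsilon>0$,
$$\Pr\Big[\big|\hat b-\textstyle\sum_{i\in\mathcal I}X_i\big|_q\le\epsilon q\Big]\le10\sqrt{\epsilon NL}+2^{-n}.$$

*Proof.* See Appendix C. ∎

**Lemma 1 (Reduction).** Let $\tau\le1/24$. There is a randomized polynomial-time map $(A,Z)\mapsto(X,Y)$ such that:

(i) If $(A,Z)$ is uniform, then $(X,Y)$ is within TV distance $\tau$ of the analog model.

(ii) If $(A,Z)$ is an LWE instance, there is a jointly distributed integer matrix $B$ with $\max_{ij}|X_{ij}-B_{ij}|\le2\delta q$ such that $(B,Y)$ is within TV distance $24\tau$ of model (1).

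*Proof.* The public part of an LWE sample will supply the coarse position of a symbol, and the noisy inner product will supply its fractional part. The secret becomes a small error in the channel matrix.

*The map.* Treat each column $(\mathbf a,z)$ of $(A,Z)$ separately. Index $\mathbf a$ as $a_{ij}$, with $1\le i\le N$ and $0\le j<\ell$. Draw $\omega,\omega'$ uniformly from $[0,1)^N$ and put
$$v_i=\sum_{j<\ell}a_{ij}p^{-j-1}+p^{-\ell}\omega_i,\qquad x_0=qv,$$
$$g=\{x_0-(z+\omega')/p\},\qquad x=x_0-g,$$
where braces denote coordinatewise fractional parts. The vector $x_0$ is uniform on $[0,q)^N$. The vectors $x$ are the columns of $X$. Draw fresh $\tilde H$ and $W$ with the laws in (1), and output $X$ and $Y=\tilde HX+W$.

*Uniform input.* Here $g$ is uniform on $[0,1)^N$ and independent of $x_0$. Given $g$, each entry of $x$ is uniform on a translate of $[-\frac12,q-\frac12]$ by at most $\frac12$. The total TV distance is at most $Nn/(2q)\le\tau$.

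*LWE input.* Condition on $T$, so that the columns are i.i.d. Define
$$S_{li}=\frac1q\sum_{j<\ell}T_{l,(i,j)}\,p^j,\qquad M=I-S.$$
Each row of $S$ has $\ell_1$ norm at most $d^2/p\le\delta$. Modulo 1, the number $p^jv_i$ equals $a_{ij}/p$ plus a term in $[0,1/p)$. Thus $Sx_0$ equals $T\mathbf a/p$ modulo 1, up to $d^2/p$ in each coordinate. It follows that
$$x_0-(z+\omega')/p\equiv Mx_0+e\pmod1,\qquad\|e\|_\infty\le\frac{d^2+d+1}p\le\delta.$$
Let $b=\lfloor Mx_0+e\rfloor$ be the corresponding column of $B$. Then $g=Mx_0+e-b$, and so
$$Mx=b+\xi,\qquad\xi=Sg-e,\qquad\|\xi\|_\infty\le2\delta.\tag{5}$$
In particular, $\|x-b\|_\infty=\|Sx+\xi\|_\infty\le2\delta q$.

Let $\Xi$ have the columns $\xi$, and put $H=\tilde HM^{-1}$. By (5),
$$Y=HB+H\Xi+W.$$
Given $T$, the pair $(H,W)$ is independent of $(B,\Xi)$. We reach model (1) in three steps, using $N\delta L=3\tau\le1/8$.

*Step 1: remove $H\Xi$.* We have $\|M^{-1}\xi\|_1\le4N\delta$, so $\mathbb E\|H\Xi\|_F^2\le Kn\Omega(4N\delta)^2$. Shifting $W$ by a matrix $\Delta$ costs at most $\|\Delta\|_F/(2\sigma_w)$ in TV. This step therefore costs at most $2N\delta\sqrt{Kn\Omega}/\sigma_w$.

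*Step 2: correct the law of $H$.* After multiplication by $M$, we must compare $K$ rows with law $\mathcal N(\mu M^\top\mathbf 1,\sigma^2M^\top M)$ to $K$ rows with law $\mathcal N(\mu\mathbf 1,\sigma^2I)$. We have
$$\|M^\top M-I\|_F\le3\sqrt N\delta\le\tfrac12,\qquad\|S^\top\mathbf 1\|\le N\delta.$$
Since $\lambda-1-\ln\lambda\le(\lambda-1)^2$ for $\lambda\ge\frac12$, the relative entropy per row is at most $\frac12(9N+N^2\mu^2/\sigma^2)\delta^2$. By Pinsker's inequality, the cost is at most $\frac32N\delta\sqrt{K\Omega}/\sigma$.

*Step 3: correct the law of $B$.* The vector $Mx_0$ is uniform on $M[0,q)^N$, with density at least $(q(1+\delta))^{-N}$. This set contains $[2\delta q,(1-2\delta)q]^N$, because the rows of $M^{-1}-I$ have $\ell_1$ norm below $2\delta$.

Since $\delta q\ge2$, that box contains at least $((1-5\delta)q)^N$ cells $b_0+[0,1]^N$ with $b_0\in[q]^N$. If $Mx_0\in b_0+(\delta,1-\delta)^N$, then $b=b_0$ whatever the value of $e$. Each such $b_0$ thus has probability at least $((1-3\delta)/q)^N$. Hence $b$ is within TV distance $8N\delta$ of uniform, and this step costs at most $8nN\delta$.

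The three costs total at most $8N\delta L=24\tau$, for every $T$. ∎

### B. The Computational Limit

**Theorem 3.** Take model (1) and the parameters (4). For each algorithm with input $Y$ and each bound below, there is a distinguisher for $\mathrm{LWE}(d,p)$ whose advantage $\mathrm{Adv}$ satisfies that bound. The distinguisher runs the algorithm once and takes polynomial additional time.

(a) If $n\ge3N^{3/2}$ and $2\le t\le\log_2(1/\tau)$, then
$$\Pr\big[\operatorname{err}(\hat B,B)\le2^{-t}N/n\big]\le C/t+Ne^{-n/(10N)}+\mathrm{Adv}.$$

(b) For each fixed nonempty set $\mathcal I$ of devices and each $\epsilon\ge0$,
$$\Pr\Big[\big|\hat b-\textstyle\sum_{i\in\mathcal I}b_i\big|_q\le\epsilon q\Big]\le C\sqrt{N(\epsilon L+\tau)}+2^{-n}+\mathrm{Adv}.$$

*Proof.* Both bounds are trivial for large $C$ unless $\tau\le1/24$. Apply Lemma 1 and run the algorithm on $Y$. The distinguisher does not know $B$, but it can test the answer against $X$.

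For (a), accept if $\operatorname{err}(\hat B,X)\le2^{1-t}N/n$. Note that $2\delta=6\tau/(NL)\le\tau N/n\le2^{-t}N/n$. On LWE input, the acceptance probability is therefore at least the algorithm's success probability minus $24\tau$. On uniform input, Proposition 1(a) bounds it by $C/(t-1)+Ne^{-n/(10N)}+\tau$. Subtract and use $\tau\le2^{-t}$.

For (b), accept if $|\hat b-\sum_{i\in\mathcal I}X_i|_q\le(\epsilon+2N\delta)q$. The same argument applies, with Proposition 1(b) and $2N\delta L=6\tau$. ∎

**Corollary 1 (Strength of the channel layer).** Fix $\mu,\sigma,\sigma_w$. Let $n\to\infty$ with $3\le N\le n^{1/13}$, $N\le K\le n^{O(1)}$ and $\log q=n^{\Theta(1)}$.

1. Algorithm 1 attains error $O(N/n)$ with any prescribed probability below one.
2. Under Assumption 1, a polynomial-time server attains any given error $o(N/n)$ only with probability $o(1)$. Its probability of outputting one of the keys, or their sum modulo $q$, is negligible. This remains true if an error $qn^{-\omega(1)}$ is allowed in every coefficient.
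3. If $N\log q=o(n)$ and $K\ge CN^3\ln n$, with $C$ depending on $\sigma_w/\sigma$, exhaustive search finds all keys with probability $1-o(1)$.

*Proof.* Item 1 is Theorem 2, since $\nu$ is negligible. Item 3 is Theorem 1 with $t=2\sqrt{\ln n}$.

For item 2, fix $c>0$. Both $L$ and $d\le N\log_2q$ are polynomially bounded, so some prime $p=n^{O(1)}$ gives $\tau\le n^{-c}$ with $\ell=\lfloor\log_pq\rfloor$. Then $d=n^{\Theta(1)}$, so $\mathrm{Adv}$ is negligible. Apply Theorem 3(a) with $t\to\infty$ slowly. Then apply Theorem 3(b) to each singleton and to the full set, and recall that $c$ is arbitrary. ∎

Item 1 uses only $N$ rounds. Polynomially many further retransmissions thus improve the error of an efficient server by at most a constant factor, even when they reveal everything to an unbounded one.

**Corollary 2 (Blind decoding).** Let $N\to\infty$, $K=2N$, $\mu=\sigma=1$, $\sigma_w=N^{-2}$ and $q=N^a$ for a fixed integer $a\ge12$. Consider decoding with $\operatorname{err}=0$.

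1. If $10N\ln q\le n\le q$, exhaustive search succeeds with probability $1-o(1)$.
2. If $N\le n=o(q/N^3)$, then under Assumption 1 every polynomial-time decoder succeeds with probability $o(1)$.
3. If $C_\beta Nq\le n\le N^{O(1)}$ and $N$ is large, Algorithm 1 with rounding succeeds with probability at least $1-\beta$.

*Proof.* Items 1 and 3 follow by substitution in Theorem 1, with $t=2\sqrt{\ln n}$, and in Theorem 2.

For item 2, take $\ell=1$ and a prime $p\in[q/2,q]$. Then $\tau=O\big(N^3(n+N^{5/2}\sqrt n)/q\big)=o(1)$. For $n\ge N^2$, use Theorem 3(a) with $t=\log_2(1/\tau)$. For $n<N^2$, a successful decoder yields a key after one reflection is guessed. Theorem 3(b), summed over the singletons, bounds this probability by $O(N^{19/4}/\sqrt q+N2^{-N})+o(1)=o(1)$. ∎

## VI. Numerical Evaluation

The CIFAR-10 experiment of [1] uses $N=10$, $K=7500$, $\sigma=10$ and unit channel noise. With $t=5.4$, the left side of (2) exceeds 780 and the right side is below 771. Theorem 1 therefore applies to both parameter sets, as shown in Table II. These entries evaluate (3) and are not simulations.

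**Table II.** Exact recovery of uniform keys by an unbounded server.

| | $n=4096$ | $n=8192$ |
|---|---|---|
| $\log_2q$ | 109 | 218 |
| Last term of (3) | $<2^{-280}$ | $<2^{-660}$ |
| Failure probability | $<0.003$ | $<0.004$ |

Theorems 2 and 3 are informative only for larger parameters. Here the condition $n\ge C_\beta N^{12}$ fails, and $\tau<1$ forces an LWE dimension below 100. We claim neither an efficient attack nor a concrete security level for these two sets.

## VII. Conclusion

In the regime of Corollary 1 and under LWE, the retransmitted keys reveal $\log_2(n/N)\pm O(1)$ leading bits per coefficient, in the mean-square sense, to the best efficient server. Once the keys are identifiable, the remaining bits are protected by computational hardness alone. The same hardness prevents the server from computing the aggregated key blindly.

It remains open to lower the exponent 12 in Theorem 2, to close the factor $N^4$ in Corollary 2, and to prove Theorem 1 for keys with ring structure.

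## Appendix A. Proof of Theorem 1

### A. Standard Estimates

The appendices use three known facts.

**(F1)** [21] Let $G$ be a standard Gaussian $m\times m'$ matrix with $m\ge m'$. Each of the events $s_{m'}(G)\le\sqrt m-\sqrt{m'}-t$ and $\|G\|\ge\sqrt m+\sqrt{m'}+t$ has probability at most $e^{-t^2/2}$. So does the event that a standard Gaussian vector in $\mathbb R^m$ has norm at least $\sqrt m+t$.

**(F2)** [22] Let $z_1,\dots,z_n\in\mathbb R^N$ be i.i.d., with $\|z_j\|^2\le R$ and $\mathbb Ez_jz_j^\top\succeq\lambda I$. For $0<\epsilon<1$,
$$\Pr\Big[\lambda_{\min}\Big(\sum_jz_jz_j^\top\Big)\le(1-\epsilon)n\lambda\Big]\le Ne^{-\epsilon^2n\lambda/(2R)}.$$

**(F3)** [23] If an $N\times N$ matrix $H$ has independent Gaussian entries with variance $\sigma^2$ and arbitrary means, then $\Pr[\|H^{-1}\|\ge x]\le2.35\sqrt N/(x\sigma)$.

### B. No Spurious Keys

**Lemma 2.** Let $0<\alpha<1/(8N+2)$. Except with probability $\binom nN(2q)^N(7/9)^{n-N}$, the following holds. If $B$ has rank $N$, every $z\in[q]^n$ within sup-distance $2\alpha$ of its real row space is zero or a row of $B$.

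*Proof.* Say that $w\in\mathbb R^N$ is *close to* $m\in\mathbb Z^N$ if $\|w-m\|_\infty<(1-2\alpha)/(N(q-1))$. In that case, for $b\in[q]^N$, the only integer that can lie within $2\alpha$ of $w^\top b$ is $m^\top b$. Say that $b$ *passes* if $w^\top b$ is within $2\alpha$ of $[q]$.

We claim that a uniform $b$ passes with probability at most $7/9$, unless $w$ is close to one of $0,\mathbf e_1,\dots,\mathbf e_N$. Suppose first that $w$ is close to some other $m$. Passing then requires $m^\top b\in[q]$.

- If some $|m_l|\ge2$, conditioning on the other coordinates gives probability at most $\lceil q/2\rceil/q\le2/3$.
- If $m=-\mathbf e_l$, the probability is $1/q$.
- Otherwise $m$ has two entries $\pm1$. Given the other coordinates, $m^\top b$ is a translate of a sum of two uniform variables on $[q]$. This law gives any $q$ consecutive integers mass at most $1-\lfloor q^2/4\rfloor/q^2\le7/9$.

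Suppose next that $w$ is close to no integer vector. Some $w_l$ has distance $\theta\ge(1-2\alpha)/(N(q-1))$ from $\mathbb Z$. Put $r=\min\{\lfloor q/2\rfloor,\lfloor1/(2\theta)\rfloor\}$. Then
$$\tfrac12\ge r\theta\ge\min\Big\{\frac{1-2\alpha}{2N},\frac14\Big\}>4\alpha,$$
so $b$ and $b+r\mathbf e_l$ cannot both pass. Each residue class modulo $r$ has at least two elements in $[q]$, and no two consecutive ones pass. The passing fraction is at most $2/3$, which proves the claim.

Now let $z$ be a counterexample to the lemma. The bounded polytope $\{w:\|w^\top B-z\|_\infty\le2\alpha\}$ has a vertex, and this vertex is close to none of $0,\mathbf e_1,\dots,\mathbf e_N$. It solves $(w^\top B)_j=z_j\pm2\alpha$ on $N$ linearly independent columns. There are at most $\binom nN(2q)^N$ choices of positions, values and signs. For each choice, those columns determine $w$, and the other $n-N$ independent columns must all pass. A union bound completes the proof. ∎

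### C. The Search

Let $s$ be the left side of (2), and let $r_w=\sigma_w(\sqrt N+t)$. Then $s\ge9Nr_w\ge46\sigma_w$ and $t\le\sqrt K$. Let $P_H$ project onto the column space of $H$, and let $W_j$ be the columns of $W$. Outside an event whose probability is bounded by the first two terms of (3),
$$s_N(H)\ge s,\quad\max_j\|P_HW_j\|\le r_w,\quad\|W\|\le3\sigma_w\sqrt{Kn},\quad s_N(B)\ge\frac{q\sqrt n}{16}.$$
The first three bounds follow from (F1). For the first, project the columns of $H$ onto $\mathbf 1^\perp$ to remove the mean. The last is (F2) with $R=Nq^2$, $\lambda=q^2/16$ and $\epsilon=15/16$.

Let $P\in\mathbb R^{K\times N}$ hold the top $N$ left singular vectors of $Y$. We have $s_N(Y)\ge sq\sqrt n/16-\|W\|\ge2\sigma_wq\sqrt n$. Since $(I-P_H)Y=(I-P_H)W$,
$$\vartheta:=\|(I-P_H)P\|\le\|W\|/s_N(Y)\le1.5\sqrt K/q.$$
The assumption on $q$ now gives
$$s_N(P^\top H)\ge s\sqrt{1-\vartheta^2}\ge0.99s,\qquad\|P^\top W_j\|\le r_w+\vartheta\|W\|\le1.01r_w.$$

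Put $\alpha=1.03/(9N)$, which is below $1/(8N+2)$ for $N\ge3$. The server outputs every nonzero $z\in[q]^n$ for which some $g$ satisfies
$$\|g\|\le1/(0.99s),\qquad\|g^\top P^\top Y-z\|_\infty\le\alpha.$$
Every $g$ in this ball has $\|g^\top P^\top W\|_\infty\le\alpha$. Taking for $g^\top$ the rows of $(P^\top H)^{-1}$ shows that each key is output. Conversely, each output lies within $2\alpha$ of the row space of $B$, so it is a key by Lemma 2. ∎

## Appendix B. Proof of Theorem 2

Implicit constants depend only on $\beta$. We discard fewer than ten events, each of probability at most $\beta/10$.

Restrict $H$ to its first $N$ rows, condition on it, and put $G=\frac{q-1}2H$. Then
$$y_j=G(\mathbf 1+x_j),\qquad x_j=u_j+\xi_j.$$
The entries of $u_j$ are independent and uniform on $q$ equally spaced points from $-1$ to $1$. They have variance $v\in[\frac13,1]$ and excess kurtosis $\kappa=-\frac65\frac{q^2+1}{q^2-1}$. The noise $\xi_j$ is centered Gaussian and independent of $u_j$. By (F1) and (F3), $\max_j\|\xi_j\|\le\nu'$ for some $\nu'=O(\nu)$.

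### A. Rough Directions

Put $\zeta=N^2/\sqrt n+\nu$. The empirical moment tensors of $u_1,\dots,u_m$ of orders 1, 2 and 4 have expected squared Frobenius error at most $N^4/m$. By Markov's inequality, these errors are $O(\zeta)$.

For a sample $(z_j)_{j\le m}$, use the norm
$$\|z\|_*=\sup_{\|\theta\|=1}\Big(\frac1m\sum_j(\theta^\top z_j)^4\Big)^{1/4}.$$
Let $\bar x$ and $\Sigma_x$ be the empirical mean and covariance of $x_1,\dots,x_m$. Then $\|u\|_*=O(1)$ and $\|x-\bar x-u\|_*=O(\zeta)$. Consequently $\|\Sigma_x-vI\|=O(\zeta)$, and $\tilde x_j=\Sigma_x^{-1/2}(x_j-\bar x)$ satisfies $\|\tilde x-u/\sqrt v\|_*=O(\zeta)$.

The matrix $R=\Sigma_y^{-1/2}G\Sigma_x^{1/2}$ is orthogonal, and $\tilde y_j=R\tilde x_j$. The vector $\gamma'=R^\top\gamma$ is standard Gaussian and independent of the data. Independence of the coordinates of $u$ gives
$$v^{-2}\,\mathbb E_u[(\gamma'^\top u)^2uu^\top]=\|\gamma'\|^2I+2\gamma'\gamma'^\top+\kappa\operatorname{diag}(\gamma_i'^2).$$
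By Hölder's inequality and $\|\gamma\|^2=O(N)$,
$$\|R^\top QR-\kappa\operatorname{diag}(\gamma_i'^2)\|=O(N\zeta).$$

For $i\ne l$, the difference $\gamma_i'^2-\gamma_l'^2$ is twice a product of independent standard Gaussians, so its absolute moment of order $-2/3$ is finite. By Markov's inequality and a union bound, all these differences have magnitude at least a constant times $N^{-3}$. The Davis–Kahan theorem then places the vectors $R^\top o_i$ within $O(N^4\zeta)$ of signed unit vectors on distinct axes.

Finally, $G^{-1}\hat g_i=\Sigma_x^{1/2}R^\top o_i$. For large $C_\beta$, after relabeling,
$$G^{-1}\hat g_i=\pm\lambda_i(\mathbf e_i+\eta_i),\qquad\lambda_i>0,\quad\eta_i\perp\mathbf e_i,\quad\|\eta_i\|\le\tfrac1{16}.\tag{6}$$

### B. Few Fresh Columns Violate the Solution

Condition also on $\hat g_i$. The program in Step 3 has $m'=n-m$ i.i.d. convex constraints in an affine space of dimension $r=N+1$. Let $V$ be the probability that a fresh column violates its solution.

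For any finite set of constraints, at most $r$ of them already determine the solution. To see this, apply Helly's theorem to the constraints together with the convex set of points with $\rho\ge0$ that are strictly better, first in $\rho$ and then in norm.

Take $m'+r$ columns. Call an $r$-subset $J$ *special* if all its members violate the solution for the complement of $J$. Choose a set $A_J$ of at most $r$ constraints in the complement that determines this solution.

Suppose that $J,J'$ are special and $A_J\cap J'=A_{J'}\cap J=\emptyset$. Each solution is then feasible for the other's determining set, so the solutions coincide by uniqueness. Their sets of violated constraints coincide too, so $J=J'$.

Color the columns red or blue uniformly at random. The events "$A_J$ is red and $J$ is blue" are therefore disjoint, and each has probability at least $4^{-r}$. Thus there are at most $4^r$ special sets. By exchangeability,
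$$\mathbb EV^r\le4^r\Big/\binom{m'+r}r\le(4r/m')^r.$$
Hence $\Pr[V>4\lambda r/m']\le\lambda^{-r}$ for $\lambda>1$. With $\lambda$ a large constant, $V=O(N/n)$ for all $N$ programs simultaneously.

### C. Few Violations Imply Small Error

Take $i=1$ and the plus sign in (6). The minus sign is handled by replacing $x$ with $-x$, which reflects the output. Almost surely $\rho>0$. Write
$$(f^\top y-c)/\rho=w^\top x-c',\qquad w=(w_1,\Delta),\qquad D=|w_1-1|+\|\Delta\|+|c'|.$$
The choice $G^\top f=\mathbf e_1/\lambda_1$ is feasible with $\rho=(1+\nu')/\lambda_1$. By optimality, $w^\top(\mathbf e_1+\eta_1)=1/(\lambda_1\rho)\ge1-\nu'$. Therefore $w_1\ge1-\nu'-\|\Delta\|/16$, and
$$\Gamma:=w_1-1+\|\Delta\|/4+|c'|\ \ge\ D/8-2\nu'.$$

Suppose that $D>32\nu'$, so that $\Gamma>D/16$. Write a fresh column as $x=(u^{(1)},u')+\xi$. By symmetry, $V\ge\Pr[w^\top x+|c'|>1]$. This event contains the intersection of three independent events:

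- $w^\top\xi\ge0$, which has probability at least $1/2$.
- $\Delta^\top u'\ge\|\Delta\|/4$. By symmetry and the Paley–Zygmund inequality, using $v\ge\frac13$ and $\kappa<0$, this has probability at least $\frac16(13/16)^2>0.1$.
- $1-u^{(1)}\le D/(16(1+D))$, which implies $w_1(1-u^{(1)})<\Gamma$. Its probability is at least $\max\{1/q,\ D/(64(1+D))\}$.

We conclude that
$$D>32\nu'\quad\Longrightarrow\quad V\ge\frac1{20}\max\Big\{\frac1q,\frac D{64(1+D)}\Big\}.\tag{7}$$

Since $V=O(N/n)$, we obtain $D=O(N/n+\nu)$. The moment estimate of Part A, applied to all $n$ columns, shows that the matrix with columns $u_j$ has norm $O(\sqrt n)$. The relative root-mean-square error of each row is thus $O(D+\nu)$, as claimed.

If $n\ge C_\beta Nq$, then $V<1/(20q)$, and (7) forces $D\le32\nu'$. Every entry of $\hat B$ then has error $O(q\sqrt N\nu)$, which is below $1/2$ under the last hypothesis. ∎

## Appendix C. Proof of Proposition 1

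By fixing its coins, we may take the estimator to be deterministic. Both parts change the channel and the symbols together while leaving $Y$ unchanged.

### A. Rotations

We may assume $t\ge10$. Write $X=X(U)=\frac{q-1}2\mathbf 1\mathbf 1^\top+\frac q2U$, with $U$ uniform on $[-1,1]^{N\times n}$. By (F2), $s_N(U)\ge\sqrt n/4$ except with probability $Ne^{-n/(10N)}$. Let $\pi$ be the probability that this bound holds and the estimator succeeds.

*A packing.* Put $\varrho=N^{3/2}/n\le1/3$. The antisymmetric matrices $F$ with $F\mathbf 1=0$ form a space of dimension $\binom{N-1}2\ge N^2/9$. By a volume argument, its Frobenius ball of radius $\varrho$ contains $\mathsf M\ge2^{(t-5)N^2/9}$ points at mutual distances above $2^{5-t}\varrho$.

Their exponentials $R=e^F$ are orthogonal, fix $\mathbf 1$, and satisfy $\|R-I\|_F\le\varrho$. The power series gives $\|e^F-e^{F'}\|_F\ge(2-e^\varrho)\|F-F'\|_F$. Also, $\|I-\Pi\|_F\ge2$ for a signed permutation $\Pi\ne I$. So, for distinct members $R,R'$ and every signed permutation $\Pi$,
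$$\|R-\Pi R'\|_F>2^{4-t}\varrho.\tag{8}$$

*Disjoint events.* For each $R$, put $H'=HR$ and $U'=R^\top U$. Then $Y=H'X(U')+W$. The matrix $H'$ has the law of $H$ and is independent of $U'$. Let $\mathbb P_R$ be the law of $(H',W,U')$. On this space define
$$\mathcal E_R=\big\{s_N(U')\ge\sqrt n/4,\ \ \operatorname{err}(\hat B(Y),X(RU'))\le2^{-t}N/n\big\}.$$
Then $\mathbb P_R(\mathcal E_R)=\pi$. When $s_N(U')\ge\sqrt n/4$, (8) gives
$$\operatorname{err}(X(RU'),X(R'U'))>\frac{2^{4-t}\varrho}{8\sqrt N}=2^{1-t}\frac Nn.$$
The events $\mathcal E_R$ are therefore disjoint.

*A common reference measure.* Put $r=N/n$. Under $\mathbb Q$, keep the laws of $H'$ and $W$, and give $U'$ independent entries with density
$$\frac1{2(1+r)}\exp\big(-(|x|-1)_+/r\big).$$
On the support of $\mathbb P_R$, the log-likelihood ratio is
$$\Lambda_R=Nn\ln(1+r)+\frac1r\sum_{i,j}(|U'_{ij}|-1)_+\ \ge0.$$
Write $U'_{ij}=R_{ii}U_{ij}+\psi$, where $\psi$ is independent of $U_{ij}$. Since $|R_{ii}|\le1$ and $|U_{ij}|$ is uniform on $[0,1]$,
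$$\mathbb E(|U'_{ij}|-1)_+\le\tfrac12\mathbb E\psi^2=\tfrac16\sum_{l\ne i}R_{li}^2.$$
Hence $\mathbb E\Lambda_R\le Nnr+n\varrho^2/(6r)=\frac76N^2$ under $\mathbb P_R$.

Some $R$ has $\mathbb Q(\mathcal E_R)\le1/\mathsf M$. For this $R$, Markov's inequality gives
$$\pi\le\mathbb P_R\big[\Lambda_R>\tfrac12\ln\mathsf M\big]+\sqrt{\mathsf M}\,\mathbb Q(\mathcal E_R)\le\frac{7N^2}{3\ln\mathsf M}+\frac1{\sqrt{\mathsf M}}\le\frac Ct.$$
This proves (a).

### B. Scalings

We may assume $\epsilon NL\le1/100$. Put $\theta=\sqrt{\epsilon/(NL)}$, so that $\theta\le1/(2N)$. For $\lambda\in[1,1+\theta]$, let $\mathbb P_\lambda$ be the law of $(H',W,X')=(\lambda H,W,X/\lambda)$. Again $Y=H'X'+W$.

The matrix $X'$ is uniform on a sub-box of relative volume $\lambda^{-Nn}$. Each entry of $H'$ has relative entropy at most $\theta^2\Omega/\sigma^2$ with respect to an entry of $H$. Therefore
$$\mathrm{TV}(\mathbb P_\lambda,\mathbb P_1)\le\theta\big(Nn+\sqrt{KN\Omega}/\sigma\big)\le\theta NL.$$
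For every $\lambda$, the success probability equals $\mathbb P_\lambda(\mathcal E_\lambda)$, where
$$\mathcal E_\lambda=\Big\{\big|\hat b(Y)-\lambda\textstyle\sum_{i\in\mathcal I}X'_i\big|_q\le\epsilon q\Big\}.$$

Under $\mathbb P_1$, the coordinates of $\sum_{i\in\mathcal I}X'_i$ are independent and have density at most $1/q$. Except with probability $2^{-n}$, one of them has magnitude in $[q/4,Nq]$.

Take a grid of spacing $9\epsilon$ in $[1,1+\theta]$. It has at least $\theta/(9\epsilon)$ points. Two distinct grid values scale that coordinate to numbers whose difference has magnitude in $(2\epsilon q,q/2]$, so their events $\mathcal E_\lambda$ cannot both occur. Some grid value therefore has $\mathbb P_1(\mathcal E_\lambda)\le9\epsilon/\theta+2^{-n}$. The success probability is at most
$$9\epsilon/\theta+2^{-n}+\theta NL=10\sqrt{\epsilon NL}+2^{-n},$$
which proves (b). ∎
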